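\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{Def}{Definition}[section]
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Rema}[Def]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\agp}[1]{\langle #1\rangle}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eps}{\varepsilon}

\title{Exactly Truthful Bandit Learning with Non-Myopic Experts\\ Achieves Square-Root Regret and Approaches Best-of-Both-Worlds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online forecasting with $d$ strategic experts and bandit feedback, where each expert chooses her reports so as to be selected in later rounds. The best known regret of an exactly truthful mechanism over $n$ rounds is $\widetilde{\mathcal O}(d^{1/3}n^{2/3})$. It is due to Komiyama, Mehta and Mortazavi, who conjectured that the exponent $2/3$ cannot be improved. We disprove this conjecture. Our mechanism is strictly truthful in their sense and has regret $\mathcal O(\sqrt{nd\log(nd)})$ in the adversarial setting, which is optimal up to the logarithm even without incentives. The same mechanism has regret $\mathcal O(\sum_{i:\Delta_i>0}\log^3(nd)/\Delta_i)$ in the stochastic setting. It also extends to selecting $m$ experts per round, with adversarial regret $\mathcal O(m\sqrt{nd\log(nd)})$. The proof rests on the inverse-square tail of the Fr\'echet distribution, which makes the noise level of an importance-weighted estimate a Lipschitz function of the learner's state.
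\end{abstract}

\section{Introduction}
Online forecasting with strategic experts \citep{RS17,FPPV20} models a learner who repeatedly hires forecasters and judges them by their record. There are $d$ experts. In round $t=1,\dots,n$ the learner selects one of them, receives her probability forecast for a binary event, sees the outcome, and suffers the loss of that forecast. Experts who are not selected are not consulted, so the feedback is that of a bandit problem. An expert is paid whenever she is selected, and she will distort a forecast if this improves her prospects. The learner therefore needs a \emph{truthful} mechanism with small regret against the expert whose beliefs are best.

The difficulty depends on how far ahead the experts look. A \emph{myopic} expert cares only about the next round. For such experts, \citet{FPPV20} obtained regret of order $n^{2/3}$. \citet{ZM24} improved this to $\widetilde{\mathcal O}(\sqrt{nd})$ and also gave a Best-of-Both-Worlds (BOBW) guarantee, meaning that a single algorithm is near optimal for both adversarial and stochastic losses.

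A \emph{non-myopic} expert may care about any future round. \citet{KMM25} gave the first exactly truthful no-regret mechanisms for such experts, assuming that each expert regards different rounds as independent. Under bandit feedback their regret is $\mathcal O(d^{1/3}n^{2/3}\log n)$, because their mechanism learns only in dedicated exploration rounds. They state the belief that no truthful mechanism can improve this dependence on $n$.

There is a real obstacle behind this belief. The known algorithms with $\sqrt n$ regret adapt their sampling probabilities to the losses. One report then affects how often every rival is sampled, hence how noisy the rivals' estimates are, and hence all later sampling probabilities. Truthfulness requires the total effect on each future round to have the right sign, from every state and whatever the expert expects to happen in between.

We overcome this obstacle with an idea from the analysis of Follow-the-Perturbed-Leader (FTPL) by \citet{ZXSZ25}, which builds on \citet{HIT23}. Under Fr\'echet perturbations of shape $2$, an arm that trails well-separated leaders by $x$ is selected with probability $\phi\asymp x^{-2}$, and $\log\phi$ falls at a rate $\mathcal O(1/x)$. They use this ratio bound to control the stability term of the regret. The bound also says that $\phi^{-1/2}$ has bounded slope, and $\phi^{-1/2}$ is the noise level of an importance-weighted estimate. This suggests that two runs which differ in one loss can be kept almost parallel for the whole horizon.

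\subsection{Contribution}
We give a mechanism that is strictly truthful in the sense of \citet{KMM25} and has adversarial regret $\mathcal O(\sqrt{nd\log(nd)})$. This disproves their conjecture and determines the minimax regret up to a factor $\sqrt{\log(nd)}$. Without any change, the mechanism has regret $\mathcal O(\sum_{i:\Delta_i>0}\log^3(nd)/\Delta_i)$ on stochastic losses. To our knowledge, no polylogarithmic bound was known for non-myopic experts. Truthful reporting remains optimal for an expert who adapts her reports to all past coin flips of the mechanism.

We prove everything for the $m$-set version of the problem, where $m$ experts are selected in each round and forecast the same event. The bandit problem is the case $m=1$. For general $m$ the adversarial bound is $\mathcal O(m\sqrt{nd\log(nd)})$.

There are three ingredients. The first is a Fr\'echet selection rule for which $\phi^{-1/2}$ is Lipschitz with a constant free of $d$ and $m$. The second is a randomly scaled loss estimate, which turns this property into a coupling of entire runs. The coupling shows that an extra loss can help an expert only by a polynomially small amount. The third is a rarely used lottery that outweighs this amount.

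\subsection{Related Works}
\paragraph{Strategic experts}
\citet{WFVPK23} introduced truthful forecasting competitions based on lotteries, together with the notion of belief independence. \citet{KMM25} carried both to the online setting. From these works we take two devices: a loss is rounded to a random bit, and only one expert is scored in each round. \citet{FGTW21} obtained approximate truthfulness for non-myopic experts under full information. \citet{SF23} studied the selection of $m$ myopic experts, also under full information. Making an approximately truthful mechanism exact by mixing in a strictly truthful one is an idea of \citet{NST12}.

\paragraph{FTPL and BOBW}
Fr\'echet perturbations give BOBW guarantees for bandits \citep{HIT23}. \citet{ZXSZ25} obtained near optimal guarantees for $m$-set semi-bandits, and \citet{CLKH26} sharpened them. None of these works considers incentives. We replace the random cutoff of FTPL by a deterministic one, so our selection rule is an implicitly normalized forecaster in the sense of \citet{AB09} and \citet{ABL14}. Our regret analysis follows the decomposition of \citet{ZXSZ25} and the self-bounding argument of \citet{ZS21}.

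\paragraph{Monotone allocation}
Truthful pay-per-click auctions call for bandit algorithms in which a higher bid brings an arm more clicks \citep{BSS14,BKS15}. \citet{Sli11} posed the design of such algorithms as an open problem, and a recent preprint \citep{Mono26} addresses its adversarial version. A bid is a single number, chosen before play, that rescales all rewards of an arm. Our problem concerns the effect of each single loss on each later round, conditionally on any history. We use no result from that literature.

\section{Preliminaries}
This section defines the forecasting game and presents the mechanism.

\subsection{The Problem Setting and Notation}
Let $1\le m<d$ and $\mathcal A=\{a\in\{0,1\}^d:\|a\|_1=m\}$. We identify elements of $\mathcal A$ with subsets of $[d]$. The loss function $\ell:[0,1]\times\{0,1\}\to[0,1]$ is \emph{strictly proper}: if $o\sim\mathrm{Ber}(b)$, then $\rho=b$ is the unique minimizer of $\E[\ell(\rho,o)]$.

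In round $t\le n$ the mechanism selects $A_t\in\mathcal A$. It observes the reports $\rho_{t,i}\in[0,1]$ of the experts $i\in A_t$, then observes the outcome $o_t\in\{0,1\}$, and suffers $\sum_{i\in A_t}\ell(\rho_{t,i},o_t)$. For $i\notin A_t$, the symbol $\rho_{t,i}$ denotes the unobserved report that $i$ would have made. A final set $A_{n+1}$ is selected after round $n$. The horizon is known. Let $\F_t$ be generated by everything that happens in rounds $1,\dots,t$, including the coin flips of the mechanism.

\paragraph{Incentives}
An \emph{independent belief} of expert $k$ is a product law $\mathcal D_1\otimes\dots\otimes\mathcal D_n$, independent of the mechanism's coins. Here $\mathcal D_t$ is an arbitrary joint law of the outcome $o_t$ and the other reports $\rho_{t,-k}$. Her truthful report is $b_{t,k}=\P_{\mathcal D_t}(o_t=1)$. We write $\P^{b}$ for probability under her belief when she reports truthfully, and $\P^{\rho}$ when she follows another strategy $\rho$.

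\begin{Def}\label{def:ic}
A mechanism is \emph{strictly truthful} if
\[
\P^{b}(k\in A_\tau\mid\F_{s-1})>\P^{\rho}(k\in A_\tau\mid\F_{s-1})
\]
for every expert $k$, every independent belief, all $1\le s<\tau\le n+1$, every history of rounds $1,\dots,s-1$, and every fixed sequence $(\rho_{t,k})_{s\le t<\tau}\ne(b_{t,k})_{s\le t<\tau}$.
\end{Def}
\noindent
For $m=1$ this is the property called Bandit Online IC-BI by \citet{KMM25}. We also consider \emph{adaptive} strategies, in which $\rho_{t,k}$ may depend on $\F_{t-1}$, on private coins, and on all draws that the mechanism makes in round $t$ before it collects the reports.

\paragraph{Regret}
Regret is evaluated under truthful reporting. With $\ell_{t,i}=\ell(b_{t,i},o_t)$, let
\[
\Reg_n=\E\Big[\sum_{t=1}^n\agp{A_t-a_\star,\ell_t}\Big],\qquad a_\star\in\arg\min_{a\in\mathcal A}\E\Big[\sum_{t=1}^n\agp{a,\ell_t}\Big].
\]
In the \emph{adversarial setting}, the numbers $b_{t,i}$ and $o_t$ are arbitrary and fixed in advance. The outcomes need not agree with anyone's belief. In the \emph{stochastic setting}, the vectors $\ell_t$ are i.i.d.\ with mean $\nu$. We then put $\Delta_i=\nu_i-\max_{j\in a_\star}\nu_j$ for $i\notin a_\star$, and $\Delta=\min_{i\notin a_\star}\Delta_i$.

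We write $e_i$ for the standard basis vectors, $\mathbf 1$ for the all-one vector, and $\osc(v)=\max_iv_i-\min_iv_i$. The Fr\'echet distribution function is $F(x)=e^{-1/x^2}$ for $x>0$ and $F(x)=0$ for $x\le0$. We put $\bar F=1-F$.

\subsection{The Mechanism}
Given scaled losses $\lambda\in\R^d$ and Fr\'echet variables $r_i$, FTPL selects the arms whose scores $r_i-\lambda_i$ clear a random cutoff, placed so that exactly $m$ of them do. We place the cutoff so that $m$ of them clear it on average. That is, we define $\theta(\lambda)$ and $\phi(\lambda)$ by
\begin{equation}\label{eq:phi}
\phi_i(\lambda)=\bar F(\lambda_i-\theta(\lambda)),\qquad \sum_{i=1}^d\phi_i(\lambda)=m.
\end{equation}
The function $\theta\mapsto\sum_i\bar F(\lambda_i-\theta)$ is continuous, rises from $0$ to $d$, and is strictly increasing until it reaches $d$. Hence $\theta(\lambda)$ exists and is unique, and every $\phi_i(\lambda)$ is positive. The vector $\phi(\lambda)$ lies in $\mathcal P=\{p\in[0,1]^d:\sum_ip_i=m\}$. This is the convex hull of $\mathcal A$, so each of its points is the mean of a random element of $\mathcal A$.

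The parameters are
\[
\Lambda=2\log(8nd),\qquad \eps=\frac1{2n},\qquad \gamma_t=\min\Big\{\frac1{2d},\ \frac1t+\frac{\Lambda}{2n}\Big\},\qquad \eta_t=\frac{1}{30\Lambda}\sqrt{\frac{\gamma_t}{m}}.
\]
Both sequences are nonincreasing. Since $1+\log n\le\Lambda/2$, we have
\begin{equation}\label{eq:sums}
\sum_{t=1}^n\gamma_t\le\Lambda,\qquad\sum_{t=1}^n\eta_t^2\le\frac1{900\,m\Lambda}.
\end{equation}
Indices of experts are taken modulo $d$, and $C(i)=\{i,i+1,\dots,i+m-1\}$. Because $m<d$, we have $k\in C(k)$ and $k\notin C(k+1)$.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1: Truthful Fr\'echet selection}

\smallskip
Set $\hat L_1=0$ and $H_1=1$. For $t=1,\dots,n+1$:
\begin{enumerate}
\item Let $p_t=\phi(\eta_t\hat L_t)$, \ $w_t=(1-d\gamma_t)p_t+m\gamma_t\mathbf 1$ \ and \ $q_t=w_t/m$.
\item With probability $\eps$, hold a \emph{prize round}: select $A_t=C(H_t)$, and set $I_t=\bot$, $\hat\ell_t=0$ and $H_{t+1}=H_t$.
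\item Otherwise hold a \emph{learning round}:
\begin{enumerate}
\item Select a random $A_t\in\mathcal A$ with mean $w_t$. Observe its reports and $o_t$.
\item Draw $I_t$ uniformly from $A_t$ and $\xi_t$ uniformly from $[0,2]$. Then draw $B_t\sim\mathrm{Ber}(\ell(\rho_{t,I_t},o_t))$. All three draws use fresh randomness.
\item Set $\hat\ell_t=B_t\,\xi_t\,e_{I_t}/q_{t,I_t}$.
\item With probability $\eps/(d\,q_{t,I_t})$ set $H_{t+1}=I_t+B_t$. Otherwise set $H_{t+1}=H_t$.
\end{enumerate}
\item Set $\hat L_{t+1}=\hat L_t+\hat\ell_t$.
\end{enumerate}
Round $n+1$ stops once $A_{n+1}$ has been selected.
\end{minipage}}
\end{center}
The vector $w_t$ is a convex combination of $p_t$ and $(m/d)\mathbf 1$, so $w_t\in\mathcal P$. In a learning round the scored expert $I_t$ has law $q_t$. For $t\le n$,
\begin{equation}\label{eq:q}
q_{t,i}\ge\frac{p_{t,i}}{2m}\qquad\text{and}\qquad q_{t,i}\ge\gamma_t\ge\frac{\eps}{d}.
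\end{equation}
In particular, the probability in step 3(d) is at most one.

\paragraph{Randomly Scaled Estimates}
The multiplier $\xi_t$ has mean one and takes values arbitrarily close to zero. It resembles the random factor in geometric resampling \citep{NB16}, but it has a different purpose. When two nearby runs score different experts, we can couple them so that both use a very small multiplier.

\paragraph{The Token}
We call $H_t$ the token. When it is reassigned, the scored expert belongs to the prize set $C(H_{t+1})$ exactly if $B_t=0$. The division by $q_{t,I_t}$ makes the transition law of the token independent of $\hat L_t$.

\section{Main Results}
We state the incentive guarantee first and then the two regret bounds. For an expert $k$ with an independent belief, the expected excess loss of a report $\rho$ is
\[
g_t(\rho)=\E_{\mathcal D_t}[\ell(\rho,o_t)-\ell(b_{t,k},o_t)].
\]
It is positive unless $\rho=b_{t,k}$.

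\begin{Thm}\label{thm:ic}
Algorithm 1 is strictly truthful. More precisely, in the setting of Definition \ref{def:ic},
\[
\P^{b}(k\in A_\tau\mid\F_{s-1})-\P^{\rho}(k\in A_\tau\mid\F_{s-1})\ge\frac1{32dn^2}\sum_{t=s}^{\tau-1}g_t(\rho_{t,k}).
\]
Moreover, the left-hand side is nonnegative for every adaptive strategy $\rho$.
\end{Thm}

\begin{Thm}\label{thm:adv}
In the adversarial setting, Algorithm 1 satisfies
\[
\Reg_n\le87\,m\sqrt{nd\Lambda}=\mathcal O\big(m\sqrt{nd\log(nd)}\big).
\]
\end{Thm}
\noindent
The proofs are in Sections \ref{sec:ic} and \ref{sec:adv}. Taken with $m=1$, the two theorems disprove the conjecture of \citet{KMM25}.

\begin{Rema}
Let $m=1$, let every outcome be $0$, and let the beliefs lie in $\{0,1\}$. The losses then take the two values $\ell(0,0)<\ell(1,0)$ in an arbitrary pattern, and the game is an ordinary bandit problem. By \citet{ACFS02}, every mechanism has worst-case regret $\Omega(\sqrt{nd})$ for $n\ge d$, with a constant depending on $\ell$. So Theorem \ref{thm:adv} is optimal up to $\sqrt{\log(nd)}$ when $m=1$.
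\end{Rema}

\begin{Thm}\label{thm:sto}
In the stochastic setting with $\Delta>0$, Algorithm 1 satisfies
\[
\Reg_n=\mathcal O\Big(\sum_{i\notin a_\star}\frac{m\log^3(nd)}{\Delta_i}+\frac{m^2\log(nd)}{\Delta}\Big).
\]
\end{Thm}
\noindent
This is proved in Appendix \ref{app:sto}. For $m=1$ the first term dominates.

\subsection{Regret Decomposition}
The rule \eqref{eq:phi} has a variational description. For $y\in[0,1]$ and $p\in\mathcal P$, let
\[
\chi(y)=\int_0^y\big(-\log(1-u)\big)^{-1/2}\,\mathrm du,\qquad h(p)=\sum_{i=1}^d\chi(p_i)-m\chi(1).
\]
Then $\phi(\lambda)$ minimizes $\agp{\lambda,p}-h(p)$ over $\mathcal P$. This fact and the next lemma are proved in Appendix \ref{app:deco}. We use the convention $1/\eta_0=0$.

\begin{Lem}\label{lem:deco}
In both settings,
\[
\Reg_n\le\underbrace{\sum_{t=1}^n\E\big[\agp{\hat\ell_t,p_t-\phi(\eta_t\hat L_{t+1})}\big]}_{\text{\rm Stability Term}}
+\underbrace{\sum_{t=1}^n\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\E[h(p_t)]}_{\text{\rm Penalty Term}}+md\Lambda+\frac m2.
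\]
\end{Lem}

\section{Proof Outline}
We first bound the long-run effect of a single loss, which is the main step. We then treat the two regret terms and derive the theorems. Lemmas not proved here are proved in the appendix.

\subsection{The Effect of a Single Loss}
The first lemma is our form of the Fr\'echet ratio bound. Its proof is in Appendix \ref{app:lip}.

\begin{Lem}\label{lem:lip}
For all $\lambda,\lambda'\in\R^d$ and $i\in[d]$:
\begin{enumerate}
\item $|\phi_i(\lambda')^{-1/2}-\phi_i(\lambda)^{-1/2}|\le\osc(\lambda'-\lambda)$;
\item $|\sqrt{1-\phi_i(\lambda')}-\sqrt{1-\phi_i(\lambda)}|\le2\osc(\lambda'-\lambda)$;
\item if $\lambda'_i-\lambda_i=\max_j(\lambda'_j-\lambda_j)$, then $\phi_i(\lambda')\le\phi_i(\lambda)$.
\end{enumerate}
\end{Lem}

For a positive probability vector $q$, let $\mathcal W(q)$ be the law of $\xi e_I/q_I$, where $I\sim q$ and $\xi$ is independent and uniform on $[0,2]$. Each coordinate of this vector has mean one. The next lemma says that $\mathcal W(q)$ is Lipschitz in the same quantity $q^{-1/2}$. Its proof is in Appendix \ref{app:couple}.

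\begin{Lem}\label{lem:couple}
Let $q,q'$ be positive probability vectors, and put $z_j=q_j^{-1/2}$ and $z_j'=(q'_j)^{-1/2}$. There is a coupling of $W\sim\mathcal W(q)$ and $W'\sim\mathcal W(q')$ such that, for every $j$,
\[
\E[(W'_j-W_j)^2]\le\frac{16}3(z'_j-z_j)^2,\qquad |W_j'-W_j|\le4\max\{z_j,z_j'\}\,|z'_j-z_j|.
\]
\end{Lem}

\begin{Rema}
The multiplier $\xi$ is needed here. Without it, every coupling has $\E[(W_j'-W_j)^2]\ge|q_j-q_j'|/\max\{q_j,q_j'\}^2$. This is of first order in $|z_j'-z_j|$, while the argument below requires second order.
\end{Rema}

Write $w_t(L)$ and $q_t(L)$ for the vectors in step 1 when $\hat L_t=L$. Given deterministic vectors $\mu_1,\dots,\mu_n\in[0,1]^d$, consider the Markov chain on $\R^d$ defined by
\begin{equation}\label{eq:chain}
X_{t+1,j}=X_{t,j}+G_t\,Y_{t,j}\,W_{t,j},\qquad j\in[d].
\end{equation}
Here $G_t\sim\mathrm{Ber}(1-\eps)$, $Y_{t,j}\sim\mathrm{Ber}(\mu_{t,j})$ and $W_t\sim\mathcal W(q_t(X_t))$ are independent given the past. This is the law of $(\hat L_t)$ when $B_t$ has conditional mean $\mu_{t,I_t}$. For fixed $k\in[d]$ and $t\le\tau\le n+1$, let
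\[
u_t(L)=\E[w_{\tau,k}(X_\tau)\mid X_t=L].
\]

\begin{Lem}\label{lem:mono}
For all $\mu_1,\dots,\mu_n$, all $s\le\tau$, all $L\in\R^d$ and all $a\ge0$,
\[
u_s(L+ae_k)\le u_s(L)+\frac1{32dn^2}.
\]
\end{Lem}
\begin{proof}
Assume $a>0$. Run two copies of \eqref{eq:chain} from $X_s=L$ and $X'_s=L+ae_k$. They share $G_t$ and $Y_t$. Independently of these, draw $(W_t,W_t')$ from the coupling of Lemma \ref{lem:couple}. Put
\[
M_t=X'_t-X_t-ae_k,\qquad\sigma=\min\{t\in[s,\tau]:\|M_t\|_\infty\ge a/2\},
\]
with $\min\emptyset=\infty$. Then $M_s=0$ and $M_{t+1,j}-M_{t,j}=G_tY_{t,j}(W'_{t,j}-W_{t,j})$. Both $W_{t,j}$ and $W'_{t,j}$ have conditional mean one, so each coordinate of $M$ is a martingale.

Let $t<\min\{\sigma,\tau\}$, so that $\osc(X'_t-X_t)\le2a$. Put $\beta=(1-d\gamma_t)/m\ge1/(2m)$. The number $z_{t,j}=q_{t,j}(X_t)^{-1/2}$ is the image of $\phi_j(\eta_tX_t)^{-1/2}$ under the map $y\mapsto(\beta y^{-2}+\gamma_t)^{-1/2}$, and likewise for $z'_{t,j}$. The derivative of this map is
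\[
\beta y^{-3}(\beta y^{-2}+\gamma_t)^{-3/2}\in[0,\beta^{-1/2}].
\]
Part 1 of Lemma \ref{lem:lip} therefore gives
\[
|z'_{t,j}-z_{t,j}|\le\sqrt{2m}\cdot2a\eta_t\le\frac{a\sqrt{\gamma_t}}{10\Lambda}.
\]
Also $z_{t,j},z'_{t,j}\le\gamma_t^{-1/2}$. Consider the $j$-th coordinate of $M$ stopped at $\sigma$. By Lemma \ref{lem:couple} and \eqref{eq:sums}, its increments are bounded by $R$ and its conditional variances sum to at most $V$, where
\[
R=\frac{2a}{5\Lambda},\qquad V=\frac{16}{3}\cdot\frac{a^2}{100\Lambda^2}\cdot\Lambda=\frac{4a^2}{75\Lambda}.
\]
We have $2V+Ra/3=6a^2/(25\Lambda)<a^2/(4\Lambda)$. Freedman's inequality (Lemma \ref{lem:freedman}) at level $a/2$ and a union bound over $j$ yield
\[
\P(\sigma\le\tau)\le2de^{-\Lambda}=\frac1{32dn^2}.
\]

If $\sigma>\tau$, then $X'_{\tau,k}-X_{\tau,k}>a/2>X'_{\tau,j}-X_{\tau,j}$ for all $j\ne k$. Part 3 of Lemma \ref{lem:lip} then gives $w_{\tau,k}(X'_\tau)\le w_{\tau,k}(X_\tau)$. If $\sigma\le\tau$, these two numbers differ by at most one. Taking expectations completes the proof.
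\end{proof}

\subsection{Stability Term}
Lemma \ref{lem:lip} also controls the one-step change of $p_t$. Let $Z_{t,i}=\hat\ell_{t,i}\big(p_{t,i}-\phi_i(\eta_t\hat L_{t+1})\big)$, so that the stability term equals $\sum_{t,i}\E[Z_{t,i}]$. The following bounds are proved in Appendix \ref{app:stab}.

\begin{Lem}\label{lem:stab}
For all $t\le n$ and $i\in[d]$,
\[
\E[Z_{t,i}\mid\F_{t-1}]\le\min\Big\{6m\eta_t\sqrt{p_{t,i}},\ \ 22m\eta_t\sqrt{1-p_{t,i}}+171m^2\eta_t^2\Big\}.
\]
\end{Lem}

\subsection{Penalty Term}
For the penalty term we need a bound on $h$ and a bound on the growth of $1/\eta_t$. Both are proved in Appendix \ref{app:pen}.

\begin{Lem}\label{lem:pen}
For all $p\in\mathcal P$, we have $h(p)\le2\sum_{i\notin a_\star}\sqrt{p_i}\le2\sqrt{md}$. Moreover,
\[
\frac1{\eta_1}=30\Lambda\sqrt{2md},\qquad 0\le\frac1{\eta_t}-\frac1{\eta_{t-1}}\le30\Lambda\sqrt{\frac mt}\quad(t\ge2).
\]
\end{Lem}

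\subsection{Proof for Theorem \ref{thm:ic}}\label{sec:ic}
Fix the expert $k$, her belief, and the target round $\tau$. Let $\mu_{t,j}=\E_{\mathcal D_t}[\ell(\rho_{t,j},o_t)]$ for $j\ne k$, and let $\mu_{t,k}=\E_{\mathcal D_t}[\ell(b_{t,k},o_t)]$. These numbers are deterministic.

Consider any adaptive strategy. Let $\mathscr G_t$ be generated by $\F_{t-1}$, the type of round $t$, and $(A_t,\rho_{t,k},I_t,\xi_t)$. Under the belief, $(o_t,\rho_{t,-k})$ is independent of $\mathscr G_t$. Hence, in a learning round,
\begin{equation}\label{eq:bit}
\P^\rho(B_t=1\mid\mathscr G_t)=\mu_{t,I_t}+\ind{I_t=k}\,g_t(\rho_{t,k}).
\end{equation}
The reports and the outcome of round $t$ affect the state $(\hat L_{t+1},H_{t+1})$ only through this one bit. This is why dependence between the outcome and the other reports does no harm.

\paragraph{The value of truthful play}
Suppose that $k$ reports truthfully. By \eqref{eq:bit}, $\hat L_t$ follows the chain \eqref{eq:chain}, whatever the position of the token. Given $\F_{t-1}$, the token is reassigned with $I_t=i$ with probability
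\[
(1-\eps)\,q_{t,i}\cdot\frac{\eps}{d\,q_{t,i}}=\frac{(1-\eps)\eps}{d}.
\]
It then moves to $i+1$ with probability $\mu_{t,i}$ and to $i$ otherwise. So the token is also a Markov chain with respect to $(\F_t)$, and its kernel does not involve $\hat L_t$. Let $v_t(H)=\P^b(k\in C(H_\tau)\mid H_t=H)$. Truthful play from the state $(L,H)$ in round $t$ leads to $k\in A_\tau$ with probability
\[
Q_t(L,H)=(1-\eps)\,u_t(L)+\eps\,v_t(H).
\]
A reassignment erases the previous position of the token. Since $k\in C(k)\setminus C(k+1)$, for $t<\tau$ we get
\begin{equation}\label{eq:token}
v_{t+1}(k)-v_{t+1}(k+1)=\big(1-(1-\eps)\eps\big)^{\tau-t-1}\ge1-n\eps=\frac12.
\end{equation}

\paragraph{The cost of one report}
Return to the strategy $\rho$, and let $s\le t<\tau$. On the event $I_t=k$, changing $B_t$ from $0$ to $1$ changes the conditional expectation of $Q_{t+1}(\hat L_{t+1},H_{t+1})$ by
\[
\Gamma_t=(1-\eps)\Big[u_{t+1}\Big(\hat L_t+\frac{\xi_t}{q_{t,k}}e_k\Big)-u_{t+1}(\hat L_t)\Big]
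+\frac{\eps^2}{d\,q_{t,k}}\big[v_{t+1}(k+1)-v_{t+1}(k)\big].
\]
By Lemma \ref{lem:mono}, \eqref{eq:token} and $q_{t,k}\le1$,
\[
\Gamma_t\le\frac1{32dn^2}-\frac1{8dn^2q_{t,k}}\le-\frac1{16dn^2q_{t,k}}.
\]
Given $\F_{t-1}$, the law of $(I_t,\xi_t)$ does not depend on the strategy. Comparing \eqref{eq:bit} with its truthful version gives
\[
\E^\rho[Q_{t+1}(\hat L_{t+1},H_{t+1})\mid\F_{t-1}]=Q_t(\hat L_t,H_t)+\E^\rho\big[\ind{I_t=k}\,g_t(\rho_{t,k})\,\Gamma_t\mid\F_{t-1}\big].
\]

\paragraph{Summing over rounds}
We have $Q_s(\hat L_s,H_s)=\P^b(k\in A_\tau\mid\F_{s-1})$ and $Q_\tau(\hat L_\tau,H_\tau)=\P^\rho(k\in A_\tau\mid\F_{\tau-1})$. Telescoping from $s$ to $\tau$ and using $g_t\ge0$, we obtain
\[
\P^{b}(k\in A_\tau\mid\F_{s-1})-\P^{\rho}(k\in A_\tau\mid\F_{s-1})\ge\frac1{16dn^2}\,\E^\rho\Big[\sum_{t=s}^{\tau-1}\frac{\ind{I_t=k}}{q_{t,k}}\,g_t(\rho_{t,k})\,\Big|\,\F_{s-1}\Big].
\]
The right-hand side is nonnegative, which settles adaptive strategies. For a fixed sequence of reports, $g_t(\rho_{t,k})$ is deterministic and $\E^\rho[\ind{I_t=k}/q_{t,k}\mid\F_{t-1}]=1-\eps\ge1/2$. This gives the stated inequality. Strict truthfulness follows because $\ell$ is strictly proper. \qed

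\subsection{Proof for Theorem \ref{thm:adv}}\label{sec:adv}
If $n<d\Lambda$, then $\Reg_n\le mn\le m\sqrt{nd\Lambda}$. So assume $n\ge d\Lambda$, in which case $\gamma_n\ge\Lambda/(2n)$. By Lemma \ref{lem:pen}, the penalty term is at most
\[
\frac{2\sqrt{md}}{\eta_n}\le2\sqrt{md}\cdot30\Lambda\sqrt{\frac{2mn}{\Lambda}}\le85\,m\sqrt{nd\Lambda}.
\]
By Lemma \ref{lem:stab}, the Cauchy--Schwarz inequality and \eqref{eq:sums}, the stability term is at most
\[
6m\sqrt{md}\sum_{t=1}^n\eta_t\le6m\sqrt{md}\sqrt{\frac{n}{900\,m\Lambda}}\le\frac15\,m\sqrt{nd\Lambda}.
\]
Finally, $md\Lambda+m/2\le\frac32m\sqrt{nd\Lambda}$. The theorem follows from Lemma \ref{lem:deco}. \qed

\subsection{Proof Sketch for Theorem \ref{thm:sto}}
We use the first bound of Lemma \ref{lem:stab} for experts outside $a_\star$ and the second for experts in $a_\star$. Up to additive terms of order $md\Lambda$, both parts of the decomposition are then controlled by the probabilities $p_{t,i}$ with $i\notin a_\star$. The regret is also bounded below by a multiple of $\sum_t\sum_{i\notin a_\star}\Delta_i\E[p_{t,i}]$. Combining the two gives $\Reg_n=\mathcal O(\sqrt{K\Reg_n}+K)$, where $K$ has the order claimed in the theorem. Appendix \ref{app:sto} has the full calculation.

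\section{Concluding Remarks}
Exact truthfulness for non-myopic experts is compatible with adaptive exploration. Under bandit feedback it costs at most a factor $\sqrt{\log(nd)}$ in the minimax regret, and it still permits polylogarithmic regret on stochastic losses. One Lipschitz property of the Fr\'echet tail drives both the regret analysis and the incentive analysis.

Several gaps remain. Our coupling must fail with polynomially small probability. This causes the extra logarithms and requires a known horizon, and we do not know whether either is necessary. For $m>1$, our adversarial bound exceeds the non-strategic bound $\mathcal O(\sqrt{nmd})$ of \citet{ABL14} by a further factor $\sqrt m$. We lose this factor by scoring one report per round, which we do because the $m$ losses share an outcome. Using all $m$ of them while staying exactly truthful is an open problem.

\appendix

\section{Proof for Theorem \ref{thm:sto}}\label{app:sto}
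Define
\[
K=m\Lambda^3\sum_{i\notin a_\star}\frac1{\Delta_i}+\frac{m^2\Lambda}{\Delta},\qquad
P_t=\sum_{i\notin a_\star}p_{t,i},\qquad
S=\sum_{t=1}^n\sum_{i\notin a_\star}\Delta_i\,\E[p_{t,i}].
\]
All gaps are at most one, so $md\Lambda=m(d-m)\Lambda+m^2\Lambda\le K$. We also have $\sum_t\E[P_t]\le S/\Delta$.

We begin with the lower bound. Every $a\in\mathcal A$ satisfies $\agp{a-a_\star,\nu}\ge\sum_{i\in a\setminus a_\star}\Delta_i$. In addition, $\P(i\in A_t\mid\F_{t-1})\ge(1-\eps)w_{t,i}\ge p_{t,i}/4$. Therefore
\begin{equation}\label{eq:self}
\Reg_n\ge S/4.
\end{equation}

For the upper bound, the identity $\sum_ip_{t,i}=m$ gives $\sum_{i\in a_\star}(1-p_{t,i})=P_t$. Hence $\sum_{i\in a_\star}\sqrt{1-p_{t,i}}\le\sqrt{mP_t}$, and Lemma \ref{lem:stab} yields
\[
\sum_{i=1}^d\E[Z_{t,i}\mid\F_{t-1}]\le6m\eta_t\sum_{i\notin a_\star}\sqrt{p_{t,i}}+22m^{3/2}\eta_t\sqrt{P_t}+171m^3\eta_t^2.
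\]
By \eqref{eq:sums}, the last term sums over $t$ to at most $m^2$. By Lemma \ref{lem:pen}, round $1$ contributes at most $85md\Lambda$ to the penalty term. Put $\alpha_t=6m\eta_t+60\Lambda\sqrt{m/t}$. Since $m^2+m/2\le md\Lambda$, Lemmas \ref{lem:deco} and \ref{lem:pen} give
\[
\Reg_n\le\sum_{t=1}^n\alpha_t\sum_{i\notin a_\star}\E[\sqrt{p_{t,i}}]+22m^{3/2}\sum_{t=1}^n\eta_t\,\E[\sqrt{P_t}]+87md\Lambda.
\]
By \eqref{eq:sums} and $1+\log n\le\Lambda/2$,
\[
\sum_{t=1}^n\alpha_t^2\le72m^2\sum_{t=1}^n\eta_t^2+7200\,m\Lambda^2(1+\log n)\le61^2m\Lambda^3.
\]
Now apply Jensen's inequality and Cauchy--Schwarz. The first term in the regret bound is at most
\[
\Big(\sum_{t=1}^n\alpha_t^2\sum_{i\notin a_\star}\frac1{\Delta_i}\Big)^{1/2}\sqrt S\le61\sqrt{KS}.
\]
The second is at most $22m^{3/2}(900\,m\Lambda)^{-1/2}\sqrt{S/\Delta}\le\sqrt{KS}$. With \eqref{eq:self}, we conclude that
\[
\Reg_n\le124\sqrt{K\Reg_n}+87K\le\frac12\Reg_n+\Big(\frac{124^2}2+87\Big)K.
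\]
Thus $\Reg_n=\mathcal O(K)$. \qed

\section{Decomposition}\label{app:deco}
\begin{proof}[Proof for Lemma \ref{lem:deco}]
On $(0,1)$ the derivative $\chi'$ is the inverse of $\bar F$, so it is positive and decreasing. Hence, for every $x\in\R$, the convex function $y\mapsto xy-\chi(y)$ is minimized over $[0,1]$ at $y=\bar F(x)$. It follows that $\phi(\lambda)$ minimizes $\agp{\lambda-\theta(\lambda)\mathbf 1,p}-h(p)$ over $[0,1]^d$. Since $\agp{\mathbf 1,p}$ is constant on $\mathcal P$, it also minimizes $\agp{\lambda,p}-h(p)$ over $\mathcal P$.

Let $\Psi_t(L)=\min_{p\in\mathcal P}\{\agp{L,p}-h(p)/\eta_t\}$. For $t\ge1$ the minimum is attained at $\phi(\eta_tL)$. Write $p_t^+=\phi(\eta_t\hat L_{t+1})$. Using $p_t^+$ as a candidate in $\Psi_t(\hat L_t)$, and $p_t$ as a candidate in $\Psi_{t-1}(\hat L_t)$, we get
\[
\agp{\hat\ell_t,p_t^+}\le\Psi_t(\hat L_{t+1})-\Psi_t(\hat L_t),\qquad
\Psi_{t-1}(\hat L_t)\le\Psi_t(\hat L_t)+\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)h(p_t).
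\]
We have $\Psi_0(\hat L_1)=0$. Since $h(a_\star)=0$, we also have $\Psi_n(\hat L_{n+1})\le\agp{\hat L_{n+1},a_\star}$. Summing over $t$ gives
\begin{equation}\label{eq:btl}
\sum_{t=1}^n\agp{\hat\ell_t,p_t^+-a_\star}\le\sum_{t=1}^n\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)h(p_t).
\end{equation}

Under truthful reporting, $\E[\hat\ell_t\mid\F_{t-1},\ell_t]=(1-\eps)\ell_t$. A prize round adds at most $m$ to the regret, and $\agp{w_t-p_t,\ell_t}\le md\gamma_t$. Therefore
\[
\E[\agp{A_t-a_\star,\ell_t}]\le\eps m+(1-\eps)\E[\agp{w_t-a_\star,\ell_t}]\le\eps m+md\gamma_t+\E[\agp{p_t-a_\star,\hat\ell_t}].
\]
Write $p_t-a_\star=(p_t-p_t^+)+(p_t^+-a_\star)$, sum over $t$, and apply \eqref{eq:btl} and \eqref{eq:sums}.
\end{proof}

\section{Important Facts}
\subsection{Proof for Lemma \ref{lem:lip}}\label{app:lip}
\begin{proof}
Let $c_-$ and $c_+$ be the smallest and largest coordinates of $\lambda'-\lambda$. Since $\bar F$ is nonincreasing,
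\[
\sum_j\bar F(\lambda'_j-\theta(\lambda)-c_-)\le m\le\sum_j\bar F(\lambda'_j-\theta(\lambda)-c_+).
\]
The solution of \eqref{eq:phi} is unique, so $c_-\le\theta(\lambda')-\theta(\lambda)\le c_+$. Put $x_i=\lambda_i-\theta(\lambda)$ and $x_i'=\lambda_i'-\theta(\lambda')$. Then $|x_i'-x_i|\le c_+-c_-=\osc(\lambda'-\lambda)$. If $\lambda'_i-\lambda_i=c_+$, then $x_i'\ge x_i$, which proves part 3.

For parts 1 and 2, it remains to show that $\bar F^{-1/2}$ is $1$-Lipschitz and that $\sqrt F$ is $2$-Lipschitz. Both functions are continuous on $\R$ and constant on $(-\infty,0]$. For $x>0$ let $y=x^{-2}$. Since $1-e^{-y}=2e^{-y/2}\sinh(y/2)\ge ye^{-y/2}$,
\[
0\le\frac{\mathrm d}{\mathrm dx}\bar F(x)^{-1/2}=\frac{y^{3/2}e^{-y}}{(1-e^{-y})^{3/2}}\le e^{-y/4}\le1.
\]
Similarly,
\[
0\le\frac{\mathrm d}{\mathrm dx}\sqrt{F(x)}=y^{3/2}e^{-y/2}\le(3/e)^{3/2}<2.\qedhere
\]
\end{proof}

\subsection{Proof for Lemma \ref{lem:couple}}\label{app:couple}
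\begin{proof}
Give $[d]\times[0,1]$ the product of counting measure and Lebesgue measure. The sets
\[
\Omega=\{(i,u):u<q_i\},\qquad\Omega'=\{(i,u):u<q'_i\}
\]
both have measure one. Draw $(I,U)$ uniformly from $\Omega$. If this point lies in $\Omega'$, set $(I',U')=(I,U)$. Otherwise draw $(I',U')$ uniformly from $\Omega'\setminus\Omega$. The two set differences have equal measure, so $(I',U')$ is uniform on $\Omega'$.

The index $I$ has law $q$, and $\xi=2(1-U/q_I)$ is uniform on $[0,2]$ and independent of $I$. The same holds for the primed variables. So we obtain a coupling of $\mathcal W(q)$ and $\mathcal W(q')$ by setting
\[
W=\psi(U,z_I)\,e_I,\qquad W'=\psi(U',z'_{I'})\,e_{I'},\qquad\text{where }\psi(u,z)=2z^2\max\{1-uz^2,0\}.
\]

Fix $j$ and suppose that $q_j\ge q_j'$. Then $\Omega'\setminus\Omega$ has no point with first coordinate $j$. So $I'=j$ holds exactly when $I=j$ and $U<q_j'$, and in that case $U'=U$. Since $\psi(u,z_j')=0$ for $u\ge q_j'$,
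\[
W'_j-W_j=\ind{I=j}\big(\psi(U,z_j')-\psi(U,z_j)\big).
\]
If $q_j<q_j'$, the same identity holds with $(I',U')$ in place of $(I,U)$. In both cases,
\[
\E[(W_j'-W_j)^2]=\int_0^1\big(\psi(u,z_j')-\psi(u,z_j)\big)^2\,\mathrm du.
\]

The function $\psi(u,\cdot)$ is continuous and piecewise smooth, with
\[
\partial_z\psi(u,z)=4z(1-2uz^2)\,\ind{uz^2<1}.
\]
Thus $|\partial_z\psi|\le4z$, which gives the second claim. For every $z\ge1$,
\[
\int_0^1(\partial_z\psi(u,z))^2\,\mathrm du=16\int_0^1(1-2y)^2\,\mathrm dy=\frac{16}3.
\]
Write $\psi(u,z_j')-\psi(u,z_j)$ as the integral of $\partial_z\psi$ from $z_j$ to $z_j'$. Cauchy--Schwarz and Fubini's theorem then give the first claim.
\end{proof}

\section{Stability Term}\label{app:stab}
\begin{proof}[Proof for Lemma \ref{lem:stab}]
Write $\lambda=\eta_t\hat L_t$, $p=p_{t,i}$ and $y=\eta_t\hat\ell_{t,i}\ge0$. At most one coordinate of $\hat\ell_t$ is nonzero, so $Z_{t,i}=\hat\ell_{t,i}\big(p-\phi_i(\lambda+ye_i)\big)$. From $\E[\xi_t^2]=4/3$ and \eqref{eq:q},
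\[
\E[\hat\ell_{t,i}^2\mid\F_{t-1}]\le\frac4{3q_{t,i}}\le\frac{8m}{3p}.
\]
Part 1 of Lemma \ref{lem:lip} gives $\phi_i(\lambda+ye_i)\ge(p^{-1/2}+y)^{-2}\ge p-2yp^{3/2}$. Hence
\[
\E[Z_{t,i}\mid\F_{t-1}]\le2\eta_tp^{3/2}\cdot\frac{8m}{3p}\le6m\eta_t\sqrt p.
\]
This is the first bound. It implies the second bound when $p<1/2$.

Now let $p\ge1/2$. Then $\hat\ell_{t,i}\le2/q_{t,i}\le8m$. Part 2 of Lemma \ref{lem:lip} gives
\[
p-\phi_i(\lambda+ye_i)\le(\sqrt{1-p}+2y)^2-(1-p)=4y\sqrt{1-p}+4y^2.
\]
Therefore
\[
\E[Z_{t,i}\mid\F_{t-1}]\le\frac{16m}3\big(4\eta_t\sqrt{1-p}+32m\eta_t^2\big)\le22m\eta_t\sqrt{1-p}+171m^2\eta_t^2.\qedhere
\]
\end{proof}

\section{Penalty Term}\label{app:pen}
\begin{proof}[Proof for Lemma \ref{lem:pen}]
From $-\log(1-u)\ge u$ we get $\chi(y)\le2\sqrt y$. Since $\chi$ is increasing, $\sum_{i\in a_\star}\chi(p_i)\le m\chi(1)$. Hence $h(p)\le2\sum_{i\notin a_\star}\sqrt{p_i}$, which is at most $2\sqrt{md}$ by Cauchy--Schwarz.

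Next, $1/\eta_t=30\Lambda\sqrt m\,\max\{\sqrt{2d},f(t)\}$, where $f(t)=(1/t+\Lambda/(2n))^{-1/2}$. The value at $t=1$ follows from $f(1)<1$. For real $t>0$ we have $0\le f'(t)\le1/(2\sqrt t)$. So for $t\ge2$ the maximum increases between $t-1$ and $t$ by at most $\sqrt t-\sqrt{t-1}\le1/\sqrt t$.
\end{proof}

\section{Auxiliary Lemma}
\begin{Lem}[\citealp{Fre75}]\label{lem:freedman}
Let $(N_t)$ be a real martingale that starts at $0$. Suppose that, almost surely, its increments are at most $R$ in absolute value and their conditional variances sum to at most $V$. Then for every $x>0$,
\[
\P\Big(\max_t|N_t|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2V+2Rx/3}\Big).
\]
\end{Lem}

\end{document}
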